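# Characterizing the definable geometric constraint sets on which affine and concave constraints need no qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\mathbb R^n$ be closed and definable in an o-minimal structure, for instance semialgebraic. We determine when the Karush-Kuhn-Tucker (KKT) conditions, written with the Mordukhovich or the Clarke normal cone, hold at every local solution of every differentiable problem with geometric constraint set $X$ and finitely many affine or concave inequality constraints. The answer is a curvature condition at the smooth points alone: $X$ must be flat wherever it is a $C^2$ manifold, and concave along the $C^2$ part of its relative boundary. Nothing is required at singular points. The condition holds if and only if every contingent direction is feasible, and if and only if the intersection of $X$ with every polytope has a polytope as its convex hull. For a closed definable cone, it is also equivalent to the closedness of all the linearized images used by Flores-Bazán and Mastroeni to characterize KKT points. The resulting class contains the finite unions of polyhedra and the definable reverse convex sets. It also contains the real-rooted polynomials, over which exact penalization and Lipschitz error bounds can fail.

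**Keywords:** KKT conditions, geometric constraint set, contingent cone, reverse convex set, o-minimal structure.

**AMS subject classification:** 90C46, 90C26, 49J52, 14P10.

## 1 Introduction

Affine constraints, and more generally concave ones, need no constraint qualification when the variables range over the whole space. This may fail once a geometric constraint is added. Consider the problem
$$\min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,m,\ x\in X\},\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and $f,g_i:\mathbb R^n\to\mathbb R$ are Fréchet differentiable at a feasible point $\bar x$. Put $I\doteq\{i:g_i(\bar x)=0\}$, and let $T(X;\bar x)$ be the contingent cone.

Flores-Bazán and Mastroeni [7] studied the KKT conditions
$$\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)\in[T(X;\bar x)]^*,\qquad\lambda_i\ge0,\tag{1.2}$$
through the linearized image
$$E\doteq F(T(X;\bar x))+\mathbb R_+^{1+|I|},\tag{1.3}$$
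where $F$ has rows $\nabla f(\bar x)^\top$ and $\nabla g_i(\bar x)^\top$, $i\in I$. Write $e_0=(1,0,\dots,0)$. The linearized problem has value zero exactly when $-e_0\notin E$. For a single active constraint, they proved that (1.2) holds if and only if $E$ is convex and $-e_0\notin\overline E$. The closure gives rise to the sequential conditions in their Theorems 4.3 and 5.2. They noted that it is redundant for polyhedral contingent cones, and gave a nonconvex cone for which it is not [7, Remark 5.12 and Example 5.17].

This suggests two questions. For which cones is the closure redundant, whatever the data? And for which sets $X$ do affine constraints never need a qualification? The Gould-Tolle theorem [9] fixes all the constraints and lets the objective vary. Here only $X$ is fixed.

Several sufficient conditions are known. Concave constraints over $\mathbb R^n$, and hence over a polyhedron, go back to Arrow, Hurwicz and Uzawa [1]. For affine constraints over a finite union of polyhedra, Robinson's error bound [14] gives multipliers with respect to the Mordukhovich normal cone; see [6]. In these cases an exact penalty is available for smooth data [2, 14].

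For convex sets, the underlying geometry was settled by Mirkil [12] and Klee [11]. Among closed convex cones, only polyhedral ones have all their planar projections closed. Among closed convex sets, only locally polyhedral ones have all their cones of feasible directions closed. Beyond convexity, Hillestad and Jacobsen [10] showed that bounded feasible sets of reverse convex programs have polytopes as convex hulls. Cabrer and Mundici [3] gave an algebraic characterization of the compact sets without outgoing tangents of any order, a property that refers to every point of the set.

We answer both questions for closed definable sets, without convexity (Theorems 5.1 and 6.1). In the second question, the multiplier rule is written with the Mordukhovich or the Clarke normal cone, and the choice turns out to be immaterial. The two answers coincide: the set must satisfy a curvature condition at its smooth points, which we call *piecewise concavity*. The sharper rule (1.2) is always valid if and only if, in addition, all contingent cones are convex (Corollary 5.2).

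Necessity of the curvature condition is elementary. Our main contribution is its sufficiency (Theorem 3.5), which to our knowledge is new. It says that corners, cusps and junctions between pieces of different dimensions never create an obstruction of their own. If the multiplier rule fails at some point of $X$ for concave constraints, then it also fails at a smooth point for affine data. The result cannot be obtained through Lipschitz error bounds, because these fail within the class (Example 7.3).

Section 2 collects the notation and the cited results. Section 3 passes from smooth to singular points, and Section 4 treats linear images and contingent cones. Sections 5 and 6 contain the KKT characterizations. Section 7 gives applications to constraints on the zeros of functions.

## 2 Definitions and preliminary results

We write $\overline A$, $\operatorname{int}A$ and $\operatorname{co}A$ for the closure, interior and convex hull of $A$. We also set $\operatorname{cone}A\doteq\bigcup_{t\ge0}tA$ and $A^*\doteq\{\xi:\xi^\top a\ge0\ \forall a\in A\}$. Polyhedra are convex, and a polytope is a bounded polyhedron, possibly empty.

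For a closed set $X$ and $x\in X$, the contingent cone and the cone of feasible directions are
$$T(X;x)\doteq\{v:\ \exists\,t_j>0,\ x_j\in X,\ x_j\to x,\ t_j(x_j-x)\to v\},$$
$$D(X;x)\doteq\{v:\ x+tv\in X\text{ for all sufficiently small }t>0\}\subseteq T(X;x).$$
The Mordukhovich normal cone $N_M(X;x)$ consists of the limits of vectors $\xi_j\in-[T(X;x_j)]^*$ with $x_j\in X$, $x_j\to x$. The Clarke normal cone is $N_C(X;x)\doteq\overline{\operatorname{co}}\,N_M(X;x)$. By [15, Proposition 6.27],
$$-[T(T(X;x);v)]^*\subseteq N_M(X;x)\qquad\forall v\in T(X;x).\tag{2.1}$$

*Definable* means definable, with parameters, in a fixed o-minimal expansion of the real field. Semialgebraic sets and globally subanalytic sets are the main examples. Sets described by first-order formulas in definable sets are definable, and definable subsets of $\mathbb R$ are finite unions of points and intervals. We use three further facts from [4, 5].

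- **(D1)** Given finitely many definable sets, there is a cylindrical decomposition of $\mathbb R^n$ into finitely many $C^2$ cells such that each of the sets is a union of cells. Over each cell of the induced decomposition of $\mathbb R^{n-1}$, the cells are graphs of ordered $C^2$ functions and the bands they delimit. In particular, a definable set has finitely many components, and a definable function on an open set is $C^2$ on a dense open subset.
- **(D2)** If $A\ne\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$. A definable set that projects onto a $d$-dimensional set, with all fibres infinite, has dimension at least $d+1$.
- **(D3)** In a definable family of finite sets, the cardinalities are bounded.

We also need the next two theorems.

**Theorem 2.1.** ([11, Section 4]) *A compact convex subset of $\mathbb R^n$, $n\ge2$, is a polytope if its image under every linear surjection onto $\mathbb R^2$ is a polytope.*

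**Theorem 2.2.** ([7, Theorems 5.1 and 5.2]) *Let $m=1$, $\bar x\in X$ and $g_1(\bar x)=0$. Then (1.2) holds for some multiplier if and only if $E$ is convex and $-e_0\notin\overline E$. If $\bar x$ is a local solution, then $E$ is convex if and only if the Fritz John conditions hold:*
$$\lambda_0\nabla f(\bar x)+\lambda_1\nabla g_1(\bar x)\in[T(X;\bar x)]^*\quad\text{for some }(\lambda_0,\lambda_1)\in\mathbb R^2_+\setminus\{0\}.\tag{2.2}$$

We now introduce the curvature condition.

**Definition 2.3.** Let $X\subseteq\mathbb R^n$ be closed and $x\in X$.

(a) $x$ is a *manifold point* if $X$ coincides near $x$ with a $C^2$ submanifold, of any dimension. It is *flat* if $X$ coincides near $x$ with an affine subspace.

(b) $x$ is an *edge point* if there are affine coordinates $(y,z,w)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^{n-k}$, $1\le k\le n$, and a $C^2$ function $\varphi$ such that $x=(y_0,\varphi(y_0),0)$ and, near $x$,
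$$X=\{(y,z,w):\ z\le\varphi(y),\ w=0\}.\tag{2.3}$$
It is a *bulge point* if, in some such representation, $e^\top\nabla^2\varphi(y_0)e<0$ for some vector $e$.

(c) $X$ is *piecewise concave* if all its manifold points are flat and it has no bulge points.

By *smooth points* we mean manifold points and edge points. For $n\ge2$, the complement of an open ball is piecewise concave, whereas a ball and a sphere are not. Two observations will be used repeatedly.

- **(B1)** At a bulge point, $v=(e,\nabla\varphi(y_0)^\top e,0)$ is tangent to the graph of $\varphi$, and $x+tv\notin X$ for all small $t\neq0$. If instead $\varphi$ is convex near $y_0$, then $T(X;x)=D(X;x)$, so $x$ is not a bulge point in any coordinates.
- **(B2)** Near a bulge point, the graph of $\varphi$ consists of bulge points. We call a nonempty open piece of the graph on which $e^\top\nabla^2\varphi\,e<0$ a *patch*. No patch lies in a proper affine subspace of $\{w=0\}$. Hence a patch can be shrunk so as to avoid any finitely many affine subspaces that do not contain $\{w=0\}$.

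**Lemma 2.4.** *Let $X$ be closed and not piecewise concave. Then there are a smooth point $x$, a vector $v\in T(X;x)$ orthogonal to $N_C(X;x)$, and a $C^2$ function $h$ with $h\le0$ on $X$ near $x$, such that*
$$h(x)=0,\qquad\nabla h(x)\ne0,\qquad\nabla h(x)^\top v=0,\qquad v^\top\nabla^2h(x)v>0.$$
*In particular, $x+tv\notin X$ for all small $t\ne0$.*

*Proof.* At a bulge point, take $h=z-\varphi(y)$ and $v$ as in (B1).

Near a manifold point that is not flat, $X$ is the graph $w=\psi(y)$ of a nonaffine $C^2$ map on a ball. Choose $y_0$ and $e$ with $\eta\doteq D^2\psi(y_0)[e,e]\neq0$. Take $x=(y_0,\psi(y_0))$, $v=(e,D\psi(y_0)e)$ and $h=\eta^\top(\psi(y)-w)$.

In both cases, every limiting normal at $x$ annihilates the tangent space of the graph, which contains $v$. □

**Lemma 2.5.** *Let $0\in A\subseteq\mathbb R^n$. If $\operatorname{cone}\operatorname{co}(A\cap Q)$ is closed for every polyhedral cone $Q$, then $\operatorname{cone}A$ is closed.*

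*Proof.* Let $t_ja_j\to v\ne0$, with $t_j>0$ and $a_j\in A$. Complete $v$ to a basis $v,b_2,\dots,b_n$. After passing to a subsequence and changing the signs of some $b_i$, all the $a_j$ lie in the convex cone $Q$ generated by this basis.

By hypothesis, $v$ is a combination, with positive coefficients, of points of $A\cap Q$. These points have nonnegative coordinates, so their coordinates along $b_2,\dots,b_n$ vanish. One of them is therefore a positive multiple of $v$. □

**Lemma 2.6.** *Let $(Y_\varepsilon)_{\varepsilon>0}$ be a definable family of compact sets that decreases as $\varepsilon\downarrow0$, and let $Y$ be its intersection. If each $\operatorname{co}Y_\varepsilon$ is a polytope, then so is $\operatorname{co}Y$.*

*Proof.* Assume $Y\neq\emptyset$. By Carathéodory's theorem, the sets $\operatorname{co}Y_\varepsilon$ form a definable family, and so do their vertex sets. By (D3), there is $N$ such that
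$$\operatorname{co}Y_{1/j}=\operatorname{co}\{a_{j1},\dots,a_{jN}\},\qquad a_{jl}\in Y_{1/j},$$
for all $j$. Along a subsequence, $a_{jl}\to a_l\in Y$ for every $l$. Each point of $Y$ belongs to every $\operatorname{co}Y_{1/j}$, and hence to $\operatorname{co}\{a_1,\dots,a_N\}$. □

## 3 Feasible directions and convex hulls under a curvature condition

A set $X$ is *solid* if $X=\overline{\operatorname{int}X}$. The manifold points of a solid set are interior points, and its edge points have $k=n$ in (2.3). Thus a solid set is piecewise concave exactly when it has no bulge points.

The next lemma is the central step. The boundary of a projection may be the image of singular points, at which no hypothesis has been made. We control it through the thickness of the set in the direction of projection, which is a locally convex function.

**Lemma 3.1.** *Let $n\ge3$, and let $X\subseteq\mathbb R^n$ be compact, definable, solid and without bulge points. Then $Y\doteq\pi(X)$ has the same four properties for every linear surjection $\pi:\mathbb R^n\to\mathbb R^{n-1}$.*

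*Proof.* The set $Y$ is compact and definable. It is solid because $\pi$ is continuous and open.

Suppose that $Y$ has a bulge point. Choose affine coordinates $(y,z)\in\mathbb R^{n-2}\times\mathbb R$ on the target and $(y,z,u)$ on $\mathbb R^n$, such that $\pi$ forgets $u$ and, in some bounded open box $V\times J$,
$$Y\cap(V\times J)=\{(y,z)\in V\times J:\ z\le\varphi(y)\},\qquad\frac{\partial^2\varphi}{\partial y_1^2}<0\ \text{ on }V.$$
Here $\varphi:V\to J$ is $C^2$ and definable. Let $G$ be its graph.

*Step 1: a layer of $X$.* Apply (D1) to $X$, $G\times\mathbb R$ and $V\times J\times\mathbb R$. Replace $V$ by an open cell contained in it. The band just below $G$ is a set
$$B=\{(y,z):\ y\in V,\ \psi(y)<z<\varphi(y)\}\subseteq Y,$$
with $\psi$ continuous.

Over $B$, the set $X$ is a nonempty union of graphs and bounded bands. Since $X$ is solid, at least one band occurs. Since $X$ is closed, it contains the two graphs bounding each of its bands. Take a maximal run of consecutive bands contained in $X$, and let $\alpha<\beta$ be its lowest and highest bounding functions.

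The set $X$ contains the layer $\{\alpha\le u\le\beta\}$ over $B$. It coincides with $\{u\le\beta\}$ near each point of the graph of $\beta$, and with $\{u\ge\alpha\}$ near each point of the graph of $\alpha$. As $X$ has no bulge points, $\nabla^2\beta$ and $-\nabla^2\alpha$ are positive semidefinite. Therefore
$$\beta-\alpha\ \text{ is positive and locally convex on }B.\tag{3.1}$$

*Step 2: boundary values.* For $p\in G$, let $C(p)$ be the set of cluster values of $\beta$ at $p$. The function $\beta$ is bounded and continuous, and $p$ has arbitrarily small neighbourhoods whose intersection with $B$ is connected. So $C(p)$ is a nonempty compact interval.

Let $\Gamma$ be the graph of $\beta$. The set $\{(p,u):p\in G,\ u\in C(p)\}$ is contained in $\overline\Gamma\setminus\Gamma$, so its dimension is at most $n-2=\dim G$. By (D2), $C(p)$ is a singleton outside a definable subset of $G$ of smaller dimension. The same applies to $\alpha$. After shrinking $V$ to a ball, we may therefore assume that $\alpha$ and $\beta$ extend continuously to $B\cup G$.

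*Step 3: contradiction.* Suppose first that $\alpha(p)<u_0<\beta(p)$ for some $p\in G$ and some $u_0$. Near $(p,u_0)$, the points with $z\le\varphi(y)$ belong to $X$, by continuity and closedness. Those with $z>\varphi(y)$ do not, since their projections lie outside $Y$. Hence $(p,u_0)$ is a bulge point of $X$, which is excluded.

It follows that $\beta-\alpha=0$ on $G$. Join two nearby points of $G$ whose $y$-coordinates differ only in $y_1$. Since $\varphi$ is strictly concave in $y_1$, the relative interior of this chord lies in $B$. By (3.1), $\beta-\alpha$ is a continuous convex function on the chord that is positive inside and vanishes at both ends. This is impossible. □

We consider the following hull property of a set $X$:
$$\operatorname{co}(X\cap P)\ \text{ is a polytope for every polytope }P.\tag{H}$$
It is preserved by finite unions. If $X$ lies in an affine subspace, it suffices to check (H) within that subspace.

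**Proposition 3.2.** *Every definable solid set $X\subseteq\mathbb R^n$ without bulge points satisfies (H).*

*Proof.* We first show that $\operatorname{co}X$ is a polytope when $X$ is compact. This is trivial for $n\le1$.

Let $n=2$. By (D1), near all but finitely many of its points, the boundary of $X$ is a $C^2$ arc. Since $X$ is solid, it occupies exactly one side of such an arc. These points are thus edge points with $\varphi$ locally convex, and each is the midpoint of a tangent segment contained in $X$. So $\operatorname{co}X$ has finitely many extreme points.

For $n\ge3$, every linear surjection onto $\mathbb R^2$ is a composition of maps as in Lemma 3.1. The planar case and Theorem 2.1 then give the claim.

Now let $X$ be arbitrary and let $P\neq\emptyset$ be a polytope. Put
$$P_\varepsilon\doteq P+[-\varepsilon,\varepsilon]^n,\qquad Y_\varepsilon\doteq\overline{\operatorname{int}X\cap\operatorname{int}P_\varepsilon}.$$
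The set $Y_\varepsilon$ is compact, definable and solid, and it agrees with $X$ in $\operatorname{int}P_\varepsilon$. If it had a bulge point, then by (B2) it would have one off the facet hyperplanes of $P_\varepsilon$. That point would be a bulge point of $X$. Hence $\operatorname{co}Y_\varepsilon$ is a polytope.

Since $X\cap P\subseteq Y_\varepsilon\subseteq X\cap P_\varepsilon$, the sets $Y_\varepsilon$ decrease to $X\cap P$, and Lemma 2.6 applies. □

**Lemma 3.3.** *If a closed definable set $X$ satisfies (H), then $T(X;x)=D(X;x)$ for all $x\in X$.*

*Proof.* Let $A_\varepsilon\doteq(X-x)\cap[-\varepsilon,\varepsilon]^n$. By (H) and Lemma 2.5, $\operatorname{cone}A_\varepsilon$ is closed. It therefore contains $T(X;x)$, for every $\varepsilon>0$.

Consequently, for $v\in T(X;x)$, the set $\{t>0:x+tv\in X\}$ accumulates at $0$. Being definable, it contains an interval $]0,\delta[$. □

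We turn to sets that are not solid. A flat piece may be attached to the rest of the set along its relative boundary, and Definition 2.3 says nothing about such points. The next result recovers the missing curvature information.

**Proposition 3.4.** *Every closed definable piecewise concave set $X$ is a finite union of definable sets $X_j$, each of which is solid relative to an affine subspace $L_j$ and has no bulge points.*

*Proof.* The manifold points are dense in $X$. Indeed, let $W$ be an open box meeting $X$, and decompose $X\cap W$ into cells. By (D2), a cell of maximal dimension has a point outside the closures of all the others, and this is a manifold point.

The manifold points are the flat points, so they form a definable set. On each of its finitely many components, the affine subspace that agrees locally with $X$ is constant. Let $L_1,\dots,L_s$ be the distinct subspaces obtained, listed by nonincreasing dimension. Let $X_j$ be the closure of the interior of $X\cap L_j$ relative to $L_j$. By density, $X=X_1\cup\dots\cup X_s$.

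We prove by induction on $j$ that $X_j$ has no bulge points. Put $Z\doteq X_1\cup\dots\cup X_{j-1}$. By the induction hypothesis, Proposition 3.2 and Lemma 3.3,
$$T(Z;x)=D(Z;x)\qquad\forall x\in Z.\tag{3.2}$$

Suppose that $X_j$ has a patch $S$, and let $k=\dim L_j$. The set $R\doteq(X\cap L_j)\setminus X_j$ has empty interior in $L_j$, so $\dim R\le k-1$. Since $S\cap\overline R\subseteq\overline R\setminus R$ and $\dim S=k-1$, (D2) allows us to shrink $S$ so that it avoids $\overline R$. No $L_i$ with $i>j$ contains $L_j$, so by (B2) we may also assume that $S$ avoids all these subspaces.

Near a point of $S\setminus Z$ we would have $X=X_j$, and this point would be a bulge point of $X$. Thus $S\subseteq Z$.

Take $x\in S$. By (B1), there is a vector $v$ tangent to $S$ such that $x+tv\in L_j\setminus X_j$ for small $t>0$. Since $v\in T(Z;x)$, (3.2) gives $x+tv\in Z\subseteq X$ for small $t>0$. These points belong to $R$, which contradicts $x\notin\overline R$. □

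**Theorem 3.5.** *For a closed definable set $X\subseteq\mathbb R^n$, the statements below are equivalent:*

(a) *$X$ is piecewise concave;*

(b) *$\operatorname{co}(X\cap P)$ is a polytope for every polytope $P$;*

(c) *$T(X;x)=D(X;x)$ at every point $x\in X$;*

(d) *$T(X;x)=D(X;x)$ at every smooth point $x\in X$.*

*Proof.* (a) ⟹ (b) follows from Propositions 3.4 and 3.2. The implication (b) ⟹ (c) is Lemma 3.3, (c) ⟹ (d) is trivial, and (d) ⟹ (a) follows from Lemma 2.4. □

From now on, $\mathcal C$ denotes the class of closed definable piecewise concave sets, in all dimensions.

**Remark 3.6.** Let $U$ be open and convex, and let $x$ be a boundary point of $U$. If $x+tv\in U$ for some $t>0$, then $U$ contains a truncated open cone at $x$ around $v$, and so $v\notin T(\mathbb R^n\setminus U;x)$. Thus $\mathbb R^n\setminus U$ satisfies (c), a property that passes to finite intersections.

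Hence $\mathcal C$ contains every definable set whose complement is a finite union of open convex sets. This covers the finite unions of polyhedra and the definable reverse convex sets.

## 4 Linear images and contingent cones

Piecewise concavity is a local condition, but it also controls a definable set at infinity. The reason is that the points at infinity can be treated as additional singular points.

**Theorem 4.1.** *The class $\mathcal C$ has the following properties.*

(a) *It is stable under finite unions, finite intersections, finite products and affine preimages.*

(b) *If $X\in\mathcal C$ and $A$ is an affine map, then $A(X)$ is closed and belongs to $\mathcal C$. Moreover, $\overline{\operatorname{co}}\,X$ is a polyhedron.*

(c) *If $x\in X\in\mathcal C$, then $T(X;x)\in\mathcal C$.*

*Proof.* (a): Unions preserve (H). For intersections,
$$T(X\cap X';x)\subseteq T(X;x)\cap T(X';x)=D(X;x)\cap D(X';x)=D(X\cap X';x).$$
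If $Ax=A_0x+a$ and $v\in T(A^{-1}(X);x)$, then $A_0v\in T(X;Ax)=D(X;Ax)$, so $v\in D(A^{-1}(X);x)$. Products are intersections of preimages.

(b): Let $X\neq\emptyset$, and put $\widehat X\doteq\overline{\operatorname{cone}}(\{1\}\times X)\subseteq\mathbb R\times\mathbb R^n$. For $t>0$, we have $(t,x)\in\widehat X$ if and only if $x/t\in X$. We claim that $\widehat X\in\mathcal C$.

By Proposition 3.4 and (a), it suffices to treat a solid set $X$. Then $\widehat X$ is solid. If it had a bulge point, then by (B2) and homogeneity it would have one of the form $(1,x_0)$. The boundary of $\widehat X$ contains the ray through this point, so it is transversal to $\{t=1\}$ there. Thus $x_0$ is an edge point of $X$, and $X=\{z\le\varphi(y)\}$ near $x_0$, with $\varphi$ convex. Near $(1,x_0)$ we obtain
$$\widehat X=\{(t,y,z):\ z\le t\varphi(y/t)\}.$$
The function $t\varphi(y/t)$ is convex, which contradicts (B1). This proves the claim.

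For every polyhedral cone $Q$, (H) now shows that
$$\operatorname{co}(\widehat X\cap Q)=\operatorname{cone}\operatorname{co}\big(\widehat X\cap Q\cap[-1,1]^{n+1}\big)$$
is a polyhedral cone. In particular, $\operatorname{co}\widehat X$ is polyhedral, so it equals the closure of $\operatorname{cone}(\{1\}\times\operatorname{co}X)$. Its section at $t=1$ is $\overline{\operatorname{co}}\,X$, which is therefore a polyhedron.

Write $Ax=A_0x+a$ and set $M(t,x)\doteq(t,A_0x+ta)$. For every polyhedral cone $Q$ in the target space,
$$\operatorname{co}\big(M(\widehat X)\cap Q\big)=M\big(\operatorname{co}(\widehat X\cap M^{-1}(Q))\big)\tag{4.1}$$
is a polyhedral cone. By Lemma 2.5, $M(\widehat X)$ is closed. Hence so is its section $A(X)$ at $t=1$.

Finally, take $Q=\operatorname{cone}(\{1\}\times P)$, where $P\ne\emptyset$ is a polytope. This cone meets $\{t=0\}$ only at the origin. The section of (4.1) at $t=1$ is therefore $\operatorname{co}(A(X)\cap P)$, and $A(X)$ satisfies (H).

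(c): The compact set $A_\varepsilon=(X-x)\cap[-\varepsilon,\varepsilon]^n$ belongs to $\mathcal C$. So does $\operatorname{cone}A_\varepsilon$, which is a linear image of $\widehat{A_\varepsilon}$. As $\varepsilon\downarrow0$, these cones decrease to the closed definable cone $T(X;x)$. Lemma 2.6, applied to their intersections with a polytope, gives (H). □

In particular, a linear function that is bounded below on a nonempty member of $\mathcal C$ attains its infimum there. The next consequence explains the name of the class.

**Corollary 4.2.** *A nonempty set $X\subseteq\mathbb R^n$ belongs to $\mathcal C$ if and only if $X=\{h\le0\}$ for a continuous definable function $h:\mathbb R^n\to\mathbb R$ whose Hessian is negative semidefinite on every open set where $h$ is $C^2$.*

*Proof.* Given such an $h$, its epigraph is solid. By (D1), any patch of the epigraph would contain a point near which $h$ is $C^2$ and concave, contrary to (B1). So $\operatorname{epi}h\in\mathcal C$, and $X$ is its preimage under $x\mapsto(x,0)$.

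Conversely, let $X\in\mathcal C$ and let $h$ be the distance to $X$ in the norm $\|\cdot\|_\infty$. By Theorem 4.1,
$$\operatorname{epi}h=(X\times\{0\})+\operatorname{epi}\|\cdot\|_\infty\in\mathcal C.$$
The absence of bulge points gives the sign of the Hessian. □

## 5 Karush-Kuhn-Tucker conditions under concave inequality constraints

In this section the functions $f$ and $g_i$ need not be definable. Affine equalities are included as pairs of inequalities.

**Theorem 5.1.** *For a closed definable set $X\subseteq\mathbb R^n$, the statements below are equivalent.*

(a) *$X$ is piecewise concave.*

(b) *Whenever $\bar x$ is a local solution to a problem (1.1) with concave $g_i$, and $f,g_i$ are differentiable at $\bar x$, there exist $\lambda_i\ge0$, $i\in I$, such that*
$$\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)\in-N_M(X;\bar x).\tag{5.1}$$

(c) *Whenever a smooth point $\bar x$ of $X$ is a local solution to a problem (1.1) with affine $f,g_i$, there exist $\lambda_i\ge0$, $i\in I$, such that (5.1) holds with $N_C$ in place of $N_M$.*

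*Under (a), the right-hand side of (5.1) can be replaced by $[T(T(X;\bar x);v)]^*$ for some $v\in T(X;\bar x)$.*

*Proof.* (a) ⟹ (b): Put $T\doteq T(X;\bar x)$. Let $d\in T$ satisfy $\nabla g_i(\bar x)^\top d\le0$ for $i\in I$. For small $t>0$, Theorem 3.5 gives $\bar x+td\in X$, and concavity gives
$$g_i(\bar x+td)\le t\nabla g_i(\bar x)^\top d\le0,\qquad i\in I.$$
The inactive constraints remain satisfied. Local optimality yields $\nabla f(\bar x)^\top d\ge0$. Thus $-e_0\notin E$.

The cone $E$ is a linear image of $T\times\mathbb R_+^{1+|I|}$, so it is closed by Theorem 4.1. Let $y=Fv+q$, with $v\in T$ and $q\ge0$, be a point of $E$ nearest to $-e_0$. Put $\mu\doteq y+e_0\ne0$. By increasing $q$, rescaling $y$, and varying $v$ in $T$, we obtain respectively
$$\mu\ge0,\qquad\mu^\top y=0,\qquad F^\top\mu\in[T(T;v)]^*.$$
The objective component of $\mu$ is
$$\mu_0=\mu^\top e_0=\mu^\top(\mu-y)=\|\mu\|^2>0.$$
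Setting $\lambda_i=\mu_i/\mu_0$ proves the last assertion of the theorem, and (2.1) gives (5.1).

(b) ⟹ (c): This follows from $N_M\subseteq N_C$.

(c) ⟹ (a): Suppose that (a) fails, and take $x,v$ from Lemma 2.4. Describe the line $x+\mathbb Rv$ by affine inequalities with gradients orthogonal to $v$, and let $f(x')=v^\top x'$. The point $x$ is isolated in the feasible set, so it is a local solution. Taking the inner product of the multiplier rule with $v$ gives $\|v\|^2=0$, a contradiction. □

The nearest-point argument is a standard one, and stationarity conditions based on iterated contingent cones were developed by Gfrerer [8]. What the curvature condition supplies is the feasibility of all contingent directions and the closedness of $E$.

For the sharper rule (1.2), exactly one more condition is needed.

**Corollary 5.2.** *Let $X$ be closed and definable. Multipliers satisfying (1.2) exist for all the problems and local solutions in Theorem 5.1(b) if and only if $X$ is piecewise concave and $T(X;x)$ is convex for every $x\in X$.*

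*Proof.* If $T$ is a closed convex cone and $v\in T$, then $T\subseteq T(T;v)$. Sufficiency therefore follows from the last assertion of Theorem 5.1.

Conversely, (1.2) implies (5.1), so $X$ is piecewise concave. Suppose that $d\in\operatorname{co}T(X;x)\setminus T(X;x)$. Describe the ray $x+\mathbb R_+d$ by affine inequalities active at $x$, and take $f(x')=-d^\top x'$. Then $x$ is an isolated feasible point, and (1.2) gives
$$0\le-\|d\|^2+\sum_{i\in I}\lambda_i\nabla g_i(x)^\top d<0,$$
which is absurd. □

Definability cannot be omitted from Theorems 3.5 and 5.1, even for convex sets in the plane.

**Example 5.3.** Let $X$ be the convex hull of the origin and the points $(1/j,1/j^2)$, $j\ge1$. It is compact and solid, and its boundary is straight near every edge point. Hence $X$ is piecewise concave.

However, $(1,0)\in T(X;0)\setminus D(X;0)$. The origin solves
$$\min\{-x_1:\ x_2\le0,\ x\in X\},$$
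and no vector $(-1,\lambda)$ belongs to $-N_C(X;0)=[T(X;0)]^*$.

## 6 Closedness of the linearized image and the case of a single constraint

Given a closed cone $T\subseteq\mathbb R^n$ and a $(1+m)\times n$ matrix $F$, put $E_F\doteq F(T)+\mathbb R_+^{1+m}$. This is the set (1.3) for the problem with $X=T$, $\bar x=0$ and linear data given by the rows of $F$.

**Theorem 6.1.** *For a closed definable cone $T\subseteq\mathbb R^n$, $n\ge2$, the statements below are equivalent:*

(a) *$T$ is piecewise concave;*

(b) *$E_F$ is closed for every $m$ and every $F$;*

(c) *for $m=n-1$ and every $F$, $-e_0\notin E_F$ implies $-e_0\notin\overline{E_F}$.*

*Proof.* (a) ⟹ (b) follows from Theorem 4.1, and (b) ⟹ (c) is trivial.

(c) ⟹ (a): Suppose that (a) fails. Take $x,v,h$ from Lemma 2.4 and put $a\doteq\nabla h(x)$. Since $x+tv\notin T$ for small $t\neq0$, and $T(T;0)=T$, the vectors $x$ and $v$ are linearly independent. Complete them to a basis by vectors $b_3,\dots,b_n$ from the open half-space $\{b:a^\top b>0\}$.

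Taylor's formula gives
$$h\Big(x+sv+\sum_ir_ib_i\Big)=\sum_ir_i\,a^\top b_i+\frac{s^2}{2}\,v^\top\nabla^2h(x)v+o(s^2)+o(\|r\|).$$
This is positive for all small $(s,r)\neq0$ with $r\ge0$.

Fix a small $\delta>0$, and let $c_1,\dots,c_n$ be the coordinate functionals of the basis
$$x,\quad x+\delta v,\quad x+\delta b_3,\ \dots,\ x+\delta b_n.$$
By the preceding estimate and homogeneity, no point of $T$ satisfies $c_2>0$ together with $c_i\ge0$ for all $i\neq2$. Let $F$ have objective row $-c_2$ and constraint rows $-c_1,-c_3,\dots,-c_n$. Then $-e_0\notin E_F$.

Choose $x_j\in T$ and $t_j>0$ with $x_j\to x$ and $t_j(x_j-x)\to v$. Then $t_j\to+\infty$, and the points
$$v_j\doteq\delta t_jx_j=(\delta t_j-1)x+(x+\delta v)+o(1)$$
belong to $T$. They satisfy $c_1(v_j)\to+\infty$, $c_2(v_j)\to1$ and $c_i(v_j)\to0$ for $i\ge3$. Cancelling the component $-c_1(v_j)$ of $Fv_j$ by a nonnegative slack shows that $-e_0\in\overline{E_F}$. So (c) fails. □

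For convex cones, planar images already detect nonpolyhedrality [12]. Without convexity, the number $n-1$ in (c) cannot be lowered.

**Example 6.2.** For $n\ge3$, write $v=(v',v_n)$ and let
$$T\doteq\{v:\|v'\|\le v_n\}\cup\{v:\|v'\|\ge2v_n\}.$$
This closed semialgebraic cone has bulge points where $\|v'\|=v_n>0$. Its complement contains no line. If $m\le n-2$, every fibre of $F$ contains a line and therefore meets $T$. Hence $F(T)=F(\mathbb R^n)$, and $E_F$ is closed.

For a single constraint, the characterization in [7] now takes a simpler form.

**Corollary 6.3.** *Let $\bar x\in X\in\mathcal C$, $m=1$ and $g_1(\bar x)=0$. Then (1.2) holds for some multiplier if and only if $E$ is convex and $-e_0\notin E$. If, moreover, $g_1$ is concave and $\bar x$ is a local solution, then the KKT conditions (1.2), the Fritz John conditions (2.2) and the convexity of $E$ are equivalent.*

*Proof.* The set $E$ is closed by Theorem 4.1. Under the additional hypotheses, the proof of Theorem 5.1 gives $-e_0\notin E$. Both assertions now follow from Theorem 2.2. □

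## 7 Applications and concluding remarks

The criterion can be applied without describing the singular points. We illustrate this with a constraint on the number of sign changes. A function $u$ *changes sign at least $k$ times* on $[a,b]$ if there are points $\tau_0<\dots<\tau_k$ in $[a,b]$ with $u(\tau_{l-1})u(\tau_l)<0$ for $l=1,\dots,k$.

**Proposition 7.1.** *Let $\gamma_0,\dots,\gamma_n$ be real analytic near a compact interval $[a,b]$, with no common zero in it. Put $u_x\doteq\gamma_0+\sum_{i=1}^n x_i\gamma_i$. For $k\ge1$, let $\Omega$ be the set of $x\in\mathbb R^n$ such that $u_x$ changes sign at least $k$ times on $[a,b]$. Then $X\doteq\overline\Omega$ is globally subanalytic and piecewise concave.*

*Proof.* The set $X$ is given by a first-order formula in restricted analytic functions, so it is globally subanalytic. It is solid because $\Omega$ is open. Suppose that it has a patch $S$.

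For fixed $t$, the set $\{x:u_x(t)=0\}$ is empty or a hyperplane. By (B2), we may assume that $u_x(a)u_x(b)\neq0$ on $S$. By Rouché's theorem, the number of zeros of $u_x$ in $[a,b]$, counted with multiplicity, is then locally bounded on $S$. By (D1), after shrinking $S$ to a connected patch, the zeros are $C^1$ functions $t_1(x)<\dots<t_r(x)$ with constant multiplicities.

Put $\gamma=(\gamma_1,\dots,\gamma_n)$. Since there is no common zero, $\gamma(t_j(x))\ne0$. If $t_j$ is a multiple zero, differentiating $u_x(t_j(x))=0$ along $S$ shows that $\gamma(t_j(x))$ is normal to $S$. If its multiplicity were at least three, differentiating $u_x'(t_j(x))=0$ would show that $\gamma'(t_j(x))$ is normal too. The unit normal $\gamma(t_j)/\|\gamma(t_j)\|$ would then be constant, contrary to (B2). So all the zeros are simple or double.

Fix $x\in S$ and take $v$ as in (B1). For each double zero $t_j(x)$, let $\sigma_j$ be the sign of $u_x''(t_j(x))$. For $x'$ near $x$, let $h_j(x')$ be the local minimum value of $\sigma_ju_{x'}$ near $t_j(x)$. The function $h_j$ is smooth and vanishes on $S$, and
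$$\nabla h_j(x)=\sigma_j\gamma(t_j(x))\neq0.$$
Its zero set near $x$ is therefore $S$.

For $x'$ near $x$, the number of sign changes of $u_{x'}$ equals the number of simple zeros of $u_x$ plus twice the number of indices $j$ with $h_j(x')<0$. Since $v$ is tangent to $S$,
$$h_j(x+sv)\le\sigma_ju_{x+sv}(t_j(x))=0.$$
For small $s\ne0$ we have $x+sv\notin S$, so all these inequalities are strict. Thus $u_{x+sv}$ has at least as many sign changes as any $u_{x'}$ with $x'$ near $x$. Since $x\in\overline\Omega$, we get $x+sv\in\Omega$, contrary to (B1). □

Let $\mathcal H_n$ be the set of $x\in\mathbb R^n$ for which $t^n+x_1t^{n-1}+\dots+x_n$ has only real roots.

**Corollary 7.2.** *The closed semialgebraic set $\mathcal H_n$ is piecewise concave. Hence Theorem 5.1(b) holds for $X=\mathcal H_n$, and $\overline{\operatorname{co}}(\mathcal H_n\cap Q)$ is a polyhedron for every polyhedron $Q$.*

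*Proof.* Near any given point, and for $R$ large, $\mathcal H_n$ coincides with the closure of the set of monic polynomials of degree $n$ having $n$ sign changes on $[-R,R]$. Piecewise concavity is local, so Proposition 7.1 applies. The remaining assertions follow from Theorems 5.1 and 4.1. □

Riener and Schabert [13, Corollary 2.16] obtained polyhedrality of the convex hull for generic affine sections of $\mathcal H_n$. For the closed convex hull, Corollary 7.2 needs no genericity.

The last example carries out the curvature test explicitly. It also shows that $\mathcal C$ is larger than the class in Remark 3.6.

**Example 7.3.** Identify $x\in\mathbb R^3$ with $t^3+x_1t^2+x_2t+x_3$, and let
$$p=x_2-\frac{x_1^2}{3},\qquad q=x_3-\frac{x_1x_2}{3}+\frac{2x_1^3}{27}$$
be the coefficients of the reduced cubic. For $\kappa>0$, consider the solid set
$$X_\kappa\doteq\{x:\ q^2+\kappa^2p^3\le0\},$$
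which has a cuspidal edge along the curve $p=q=0$. By (B2), it suffices to look for bulge points off this curve.

The maps $P(t)\mapsto P(t+s)$ and $P(t)\mapsto-P(-t)$ are affine symmetries of $X_\kappa$. We may therefore restrict attention to the points $(0,-u^2,\kappa u^3)$ with $u>0$. Near such a point, $X_\kappa=\{x_3\le\varphi(x_1,x_2)\}$, where
$$\varphi=\kappa\Big(\frac{x_1^2}{3}-x_2\Big)^{3/2}+\frac{x_1x_2}{3}-\frac{2x_1^3}{27},\qquad\nabla^2\varphi(0,-u^2)=\begin{pmatrix}\kappa u&1/3\\1/3&3\kappa/(4u)\end{pmatrix}.$$
Thus $X_\kappa$ is piecewise concave if and only if $\kappa^2\ge4/27$. The borderline set is $\mathcal H_3$.

*Exact penalization fails on $\mathcal H_3$.* The origin solves
$$\min\{x_1^2-4x_2:\ x_3=0,\ x\in\mathcal H_3\},$$
because the feasible set is $K=\{x:x_3=0,\ x_1^2\ge4x_2\}$. Along the curve $(3s,3s^2,s^3)\in\mathcal H_3$, for any $\rho>0$,
$$x_1^2-4x_2+\rho|x_3|=-3s^2+\rho|s|^3<0\qquad\text{for small }s\neq0.$$
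So this penalty is never exact. Since the objective is locally Lipschitz, no error bound $\operatorname{dist}(x,K)\le c|x_3|$ holds on $\mathcal H_3$ near the origin.

*The complement of $\mathcal H_3$ is not a finite union of convex sets near the origin.* For $s>0$, the cubic
$$P_s(t)=(t+s)^2(t+2s)+\frac{s^3}{100}$$
has two nonreal roots. On the other hand, $\frac{49}{50}P_s(t)+\frac1{50}t^3$ is positive at $t=-3s/2$ and negative at $t=-s$, so it has three simple real roots. Hence the segment from $P_s$ to the origin meets $\operatorname{int}\mathcal H_3$.

If the complement were locally a finite union of convex sets, one of them would contain $P_{s_j}$ for a sequence $s_j\downarrow0$. Its closure would then contain the segment from $P_{s_1}$ to the origin, which is impossible.

### Conclusions

For a closed definable geometric constraint set, the curvature at smooth points decides whether affine and concave constraints always admit multipliers with respect to the Mordukhovich or the Clarke normal cone. For a closed definable cone, the same test decides whether all the linearized images of [7] are closed. Example 7.3 shows that this test does not guarantee Lipschitz error bounds for affine constraints. Identifying the members of $\mathcal C$ that do have such bounds is a question we leave open.
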